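\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\calC}{{\cal C}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\es}{e_{\rm sep}}
\newcommand{\ej}{e_{\rm jnt}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Joint Detection and Compression of Quantum Sources:\\
Cost Exponents and a Threshold for Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a quantum version of Merhav's problem of joint detection and source coding. A device receives $n$ copies of one of two known finite--dimensional states, a desired state $\rho$ or an unwanted state $\sigma$. It must accept and store the desired source with error at most $e^{-nE}$, where $E$ exceeds the level below which false alarms can be avoided altogether. A codeword of length $L$ costs $e^{\theta L}$. For schemes that first make a projective measurement and then compress, we find the exact exponent of the expected cost of false alarms. It is a single--letter expression in the $\alpha$--$z$ R\'enyi divergences, and one decision rule attains it for all $\theta\ge0$. For $\theta\le2$, no quantum encoder has a better exponent. For $\theta>2$, we prove a different lower bound for all encoders, and we show that it is tight if the states commute or if their supports intersect trivially. In the latter case, provided that $\rank(\rho\sigma)\ge2$, measuring first is strictly suboptimal for every $\theta>2$, and the optimal exponent has a phase transition at $\theta=2$. The main tool is an extension of the quantum Hoeffding theorem to errors measured by Schatten norms and quasi--norms.
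\end{abstract}

\section{Introduction}

The best trade--off between the two error exponents in testing a quantum state $\rho$ against another state $\sigma$ is given by the quantum Hoeffding theorem \cite{ANSV08}, \cite{Hayashi07}, \cite{Nagaoka06}. That theorem concerns only the outcome of the test. It says nothing about the state that the test leaves behind.

This state matters when the purpose of the test is to select data for storage. For classical sources, Merhav \cite{Merhav13} studied a detector that discards unwanted blocks and losslessly compresses the others, with an exponential moment $e^{\theta L}$ of the code length as the cost. He also proposed to charge a false alarm (FA) by the cost of the needless compression that it causes. His asymptotically optimal rules follow from an extended Neyman--Pearson lemma, and their exponents follow from the method of types.

Two questions arise when the sources are quantum. First, a measurement changes the data, so the compressor does not receive a portion of either source. It receives a new state, whose spectrum depends on the angles between the test and the source. What, then, is the least cost of a false alarm? Second, a quantum encoder need not consist of a measurement followed by a lossless code. Is anything lost by separating the two operations?

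The ingredients of these questions have been studied individually. Variable--length quantum codes were developed by Schumacher and Westmoreland \cite{SW01}, universal ones in \cite{Hayashi10} and \cite{HM02}, and Campbell's exponential cost \cite{Campbell65} was treated for a single quantum source by Bellomo {\it et al.} \cite{BBHZ17}. Our answers involve the $\alpha$--$z$ R\'enyi divergences of Audenaert and Datta \cite{AD15}. Beyond the Petz ($z=1$) and sandwiched ($z=\alpha$) cases, these govern large--sample majorization of flat states \cite{VTH25}, and the line $z=1-\alpha$ governs a composite testing problem \cite{HF26}. The recent review \cite{RRBLT26} notes that the general family lacks a direct interpretation in hypothesis testing.

In this paper, we consider two known memoryless finite--dimensional sources, in the range of misdetection (MD) exponents where false alarms are unavoidable. We answer the first question by an exact single--letter formula for the cost exponent of separated schemes, valid for all $\theta\ge0$. At $\theta=0$, it is the quantum Hoeffding theorem. The formula follows from a more general testing theorem, in which every $\alpha$--$z$ divergence with $0<\alpha<1$ and $z>0$ appears as a cutoff rate.

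The answer to the second question depends on $\theta$. For $\theta\le2$, separation loses nothing in the exponent, whatever the two states are. The value $2$ is sharp. An encoder related to teleportation can divide the dimension occupied by false alarms by a factor $r$, at the price of multiplying their probability by $r^2$, and this pays off when $\theta>2$. For states whose supports intersect trivially, we prove that an encoder of this kind is optimal, and we compute its exponent. If also $\rank(\rho\sigma)\ge2$, it is strictly better than every separated scheme. For commuting states there is no such gain. For noncommuting states with intersecting supports and $\theta>2$, we obtain only upper and lower bounds.

The paper is organized as follows. Section 2 sets up the notation and the problem. Section 3 contains the testing theorem, and Section 4 applies it to separated schemes and to the range $\theta\le2$. Section 5 treats $\theta>2$. Section 6 analyzes the phase transition and gives a three--qubit example. Section 7 lists what remains open.

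\section{Notation Conventions and Problem Formulation}

Hilbert spaces are finite--dimensional, $\calH=\mathbb{C}^d$, and code lengths are in nats. For an operator $X$ on $\calH$, we write $X_n=X^{\otimes n}$. Powers of a positive semidefinite operator are taken on its support, so $X^0$ is the support projector. For a projector $\Pi$, we put $\Pi^\perp=I-\Pi$. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, its operator norm is $\|X\|=\|X\|_\infty$, and $\|X\|_p=(\sum_js_j(X)^p)^{1/p}$ for $p>0$. We write $x\lesssim y$ if $x\le y$ up to a factor bounded by a polynomial in $n$, which depends only on $d$ and on the fixed parameters. We write $x\asymp y$ if $x\lesssim y\lesssim x$. The following inequalities are standard (see, e.g., \cite{Bhatia97}):
\begin{align}
\|XY\|_r&\le\|X\|_p\|Y\|_q,&&1/r=1/p+1/q,\quad p,q\in(0,\infty],\label{holder}\\
\|X+Y\|_p^p&\le\|X\|_p^p+\|Y\|_p^p,&&0<p\le1,\label{subadd}\\
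s_{2i-1}(X+Y)&\le s_i(X)+s_i(Y).\label{weyl}
\end{align}
For $A,B\ge0$, not necessarily normalized, $0<\alpha<1$ and $z>0$, let
\[
Q_{\alpha,z}(A\|B)=\Tr\left(A^{\frac{\alpha}{2z}}B^{\frac{1-\alpha}{z}}A^{\frac{\alpha}{2z}}\right)^z,
\qquad D_{\alpha,z}(A\|B)=\frac{\ln Q_{\alpha,z}(A\|B)}{\alpha-1}.
\]

The input is either $\sigma_n$ (hypothesis 0, unwanted data) or $\rho_n$ (hypothesis 1, desired data), where $\rho$ and $\sigma$ are states with $\rho\sigma\ne0$. A {\it scheme} has three parts:
\begin{enumerate}
\item a code space $\calC$ with a length observable $L$ that obeys the quantum Kraft inequality \cite{SW01}, $\Tr e^{-L}\le1$;\footnote{In particular, $L\ge0$. Rounding the eigenvalues of $L$ up to whole numbers of qubits changes the costs below by a factor of at most $2^\theta$.}
\item an encoder $\calE$, which is a completely positive, trace non--increasing map from $\calH^{\otimes n}$ to $\calC$, the missing trace being the probability of rejecting the block;
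\item a decoder $\calD$, which is a channel from $\calC$ to $\calH^{\otimes n}$.
\end{enumerate}
If $\{A_k\}$ and $\{B_l\}$ are Kraus operators of $\calE$ and $\calD$, the error of the scheme is one minus its entanglement fidelity on the desired source,
\[
\epsilon=1-\sum_{k,l}|\Tr\rho_nB_lA_k|^2.
\]
This accounts both for misdetection and for damage to accepted data. The unwanted source need not be reproduced. For $\theta\ge0$, the two compression costs are
\[
C_0(\theta)=\Tr\calE(\sigma_n)e^{\theta L},\qquad C_1(\theta)=\Tr\calE(\rho_n)e^{\theta L}.
\]
As in \cite[Sections 6, 7]{Merhav13}, these are not conditioned on acceptance, so $C_0(0)$ is the FA probability.

A scheme is {\it separated} if $\calE(X)=\Pi X\Pi$ for a projector $\Pi$, the code space is the range of $\Pi$, and $\calD$ is the inclusion. Here $\Pi$ plays the role of the classical decision region, and it may be designed with the code in mind. In this case $\epsilon=1-(\Tr\rho_n\Pi)^2$, which lies between the MD probability $\Tr\rho_n\Pi^\perp$ and twice that probability. Applying (\ref{holder}) to $X^{1/2}=e^{-\theta L/2}\cdot e^{\theta L/2}X^{1/2}$ gives the quantum Campbell bound \cite{BBHZ17},
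\begin{equation}\label{campbell}
\Tr Xe^{\theta L}\ge\|X\|_{1/(1+\theta)},\qquad X\ge0.
\end{equation}

Fix an exponent $E$, and call a sequence of schemes {\it admissible} if $\epsilon\le e^{-nE}$ for all large $n$. A number $e$ is the {\it optimal exponent} of a cost $C$ within a class of schemes if every admissible sequence in the class has $\liminf\frac1n\ln C\ge e$, and some such sequence has $\lim\frac1n\ln C=e$. In Sections 4--6, we assume that
\begin{equation}\label{range}
E>E_{\min}:=-\ln\Tr\rho\sigma^0.
\end{equation}
If $\sigma$ has full rank, this just says that $E>0$. For $E<E_{\min}$, the projector $I-\sigma_n^0$ is admissible and has $C_0=0$.

Our results are expressed through the function
\[
e(\theta,\kappa)=(1+\theta)\inf_{0<\alpha<1}\left[\frac{\alpha E}{1-\alpha}-D_{\alpha,\,\alpha+\kappa(1-\alpha)}\left(\rho\,\big\|\,\sigma^{1/(1+\theta)}\right)\right]
\]
at two values of $\kappa$:
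\begin{equation}\label{exponents}
\es(\theta)=e\left(\theta,\frac1{1+\theta}\right),\qquad
\ej(\theta)=e\left(\theta,\frac{\theta}{2(1+\theta)}\right).
\end{equation}
The two coincide at $\theta=2$. We denote by $e_1(\theta)$ the value of $\es(\theta)$ when $\sigma$ is replaced by $\rho$.

\section{Preliminaries: A Hoeffding Theorem for Schatten Norms}

In view of (\ref{campbell}), we need to minimize a Schatten quasi--norm of $\Pi\sigma_n\Pi$. It takes no extra effort to measure both errors in this way.

\begin{theorem}
Let $\rho,\sigma\ge0$, not necessarily normalized, with $\rho\sigma\ne0$, and let $p,q>0$. Put
\[
z=q\alpha+p(1-\alpha),\qquad \psi(\alpha)=\ln Q_{\alpha,z}(\rho^q\|\sigma^p),\qquad
f(E)=\inf_{0<\alpha<1}\frac{\alpha E+\psi(\alpha)}{1-\alpha},
\]
and let $E>-\psi(1):=-\ln\Tr(\rho^{1/2}\sigma^0\rho^{1/2})^q$.

(a) There are permutation--invariant projectors $\Pi_\star$ on $\calH^{\otimes n}$ such that
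\[
\Tr(\Pi_\star^\perp\rho_n\Pi_\star^\perp)^q\le\tfrac14e^{-nE},\qquad
\limsup_{n\to\infty}\frac1n\ln\Tr(\Pi_\star\sigma_n\Pi_\star)^p\le f(E).
\]
They do not depend on $p$, and they depend on $\sigma$ only through an orthonormal basis that diagonalizes it.

(b) Every sequence of projectors with $\Tr(\Pi^\perp\rho_n\Pi^\perp)^q\lesssim e^{-nE}$ satisfies
\[
\liminf_{n\to\infty}\frac1n\ln\Tr(\Pi\sigma_n\Pi)^p\ge f(E).
\]
\end{theorem}

The case $p=q=1$ is the quantum Hoeffding theorem. Its converse rests on the classical distributions of Nussbaum and Szko\l a \cite{NS09}, which are built from overlaps of eigenvectors. Our converse follows that model, but uses the individual principal angles between eigenspaces. The direct part uses a different test in each Schur--Weyl block, a device also used in \cite{HF26}.

We quote one inequality, due to Cheng and Liu \cite[Section 4]{CL26}.\footnote{The earlier bound of Li \cite{Li16}, in which the factor 2 is replaced by a polynomial in the number of projectors, would serve equally well.} Let $\{R_b\}$ and $\{S_a\}$ be two resolutions of the identity into orthogonal projectors, let $A=\sum_bx_bR_b$ and $B=\sum_ay_aS_a$ with $x_b,y_a\ge0$, and let $\Pi$ project onto the positive part of $A-B$. Then
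\begin{equation}\label{CL}
\Tr A\Pi^\perp+\Tr B\Pi\le2\sum_{a,b}\min\{x_b,y_a\}\Tr R_bS_a.
\end{equation}

{\it Proof.} Fix orthonormal eigenbases of $\sigma$ and $\rho$. For a type $a$ of length--$n$ sequences, let $S_a$ project onto the span of its type class in the first basis. Define $R_b$ in the same way from the second basis. Then
\[
\sigma_n=\sum_a\sigma(a)S_a,\qquad\rho_n=\sum_b\rho(b)R_b
\]
with scalars $\sigma(a),\rho(b)\ge0$, and the number $M$ of pairs $(a,b)$ is at most $(n+1)^{2d}$. Given $\alpha$, put $\beta=q\alpha/z$ and $G=G(\beta)=\rho^{\beta/2}\sigma^{1-\beta}\rho^{\beta/2}$. Then
\begin{equation}\label{beta}
1-\beta=\frac{p(1-\alpha)}z,\qquad\frac1z=\frac\beta q+\frac{1-\beta}p,\qquad\psi(\alpha)=\ln\Tr G^z.
\end{equation}
The rank of $G(\beta)$ equals $\rank(\rho\sigma)$ for every $\beta\in[0,1]$. Hence $\psi$ is smooth on $(0,1)$ and extends continuously to $[0,1]$.

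\medskip
{\it Part (a).} By Schur--Weyl duality, $\calH^{\otimes n}=\bigoplus_\lambda\calU_\lambda\otimes\calV_\lambda$, every permutation--invariant operator has the form $X=\bigoplus_\lambda X_\lambda\otimes I$, and $u=\sum_\lambda\dim\calU_\lambda$ is polynomially bounded in $n$ (see, e.g., \cite{Hayashi10}). Let $P_\lambda$ project onto block $\lambda$, and let $N_\lambda=\dim\calV_\lambda$. If such an $X$ is positive semidefinite and $t>0$, then $\Tr X^t=\sum_\lambda N_\lambda\Tr X_\lambda^t$ and
$u^{-t}(\Tr X_\lambda)^t\le\Tr X_\lambda^t\le\dim\calU_\lambda\,(\Tr X_\lambda)^t$. Therefore,
\begin{equation}\label{SW}
u^{-1}\max_\lambda N_\lambda^{1/t-1}\Tr P_\lambda X\le\|X\|_t\le u^{1/t}\max_\lambda N_\lambda^{1/t-1}\Tr P_\lambda X.
\end{equation}
Define
\[
w(a,b,\lambda)=\Tr P_\lambda R_bS_a,\qquad
\delta=\frac1{2M}\left(\frac{e^{-nE}}{4u}\right)^{1/q},\qquad
\delta_\lambda=\delta N_\lambda^{1-1/q}.
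\]
Call a triple $(a,b,\lambda)$ {\it likely} if $\rho(b)w(a,b,\lambda)>\delta_\lambda$. Let $m(a,\lambda)$ be the maximum of $w(a,b,\lambda)$ over those $b$ that make the triple likely, and let it be zero if there are none.

For $\eta>0$, apply (\ref{CL}) within block $\lambda$ to
\[
A=P_\lambda\rho_n,\qquad B=\sum_a\frac{\delta_\lambda}{m(a,\lambda)+\eta}P_\lambda S_a.
\]
Each term of the sum in (\ref{CL}) is at most $\delta_\lambda$: use the second argument of the minimum for likely triples, and the first argument otherwise. Take the direct sum over $\lambda$ of the resulting projectors, and let $\Pi_\star$ be a limit point as $\eta\to0$. It is a permutation--invariant projector, it has the independence properties claimed, and
\begin{equation}\label{rule}
\Tr P_\lambda\rho_n\Pi_\star^\perp\le2M\delta_\lambda,\qquad
\Tr P_\lambda S_a\Pi_\star\le2M\,m(a,\lambda).
\end{equation}
The first inequality and (\ref{SW}) give $\Tr(\Pi_\star^\perp\rho_n\Pi_\star^\perp)^q\le u(2M\delta)^q=\frac14e^{-nE}$.

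Now fix $\alpha\in(0,1)$. For a likely triple, with $w=w(a,b,\lambda)$,
\begin{equation}\label{chain}
\delta_\lambda^\beta\,[\sigma(a)w]^{1-\beta}\le\rho(b)^\beta\sigma(a)^{1-\beta}w\le\Tr P_\lambda G_n\le uN_\lambda^{1-1/z}e^{n\psi(\alpha)/z},
\end{equation}
where the last step is (\ref{SW}). By (\ref{beta}), $1-1/z=\beta(1-1/q)+(1-\beta)(1-1/p)$, and so
\begin{equation}\label{blockbound}
N_\lambda^{1/p-1}\sigma(a)m(a,\lambda)\le\left[u\delta^{-\beta}e^{n\psi(\alpha)/z}\right]^{1/(1-\beta)}
\lesssim\exp\left\{n\,\frac{\alpha E+\psi(\alpha)}{p(1-\alpha)}\right\}.
\end{equation}
By (\ref{rule}) and (\ref{SW}), $\|\Pi_\star\sigma_n\Pi_\star\|_p$ obeys the last bound as well. Since $\alpha$ is arbitrary, part (a) follows.

\medskip
{\it Part (b).} Consider the triples $\xi=(a,b,j)$ for which $\sigma(a)$, $\rho(b)$ and $c_\xi:=s_j(R_bS_a)^2$ are all positive. On this set, define two measures,
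\[
\mu_0(\xi)=[\sigma(a)c_\xi]^p,\qquad\mu_1(\xi)=[\rho(b)c_\xi]^q.
\]
We first turn $\Pi$ into a classical test between them. With $i=\lceil j/2\rceil$, apply (\ref{weyl}) to $R_bS_a=R_b\Pi S_a+R_b\Pi^\perp S_a$ to obtain
\[
\sqrt{c_\xi}\le s_i(\Pi S_a)+s_i(\Pi^\perp R_b).
\]
Let $\Omega=\{\xi:\ s_i(\Pi S_a)^2\ge c_\xi/4\}$. Outside $\Omega$, we have $s_i(\Pi^\perp R_b)^2\ge c_\xi/4$. Since $\Pi\sigma_n\Pi\ge\sigma(a)\Pi S_a\Pi$, every $\xi\in\Omega$ satisfies $\sigma(a)c_\xi\le4s_i(\Pi\sigma_n\Pi)$. Likewise, every $\xi\notin\Omega$ satisfies $\rho(b)c_\xi\le4s_i(\Pi^\perp\rho_n\Pi^\perp)$. Each $i$ arises from at most $2M$ triples, and thus
\begin{equation}\label{classical}
\mu_0(\Omega)\le2M4^p\Tr(\Pi\sigma_n\Pi)^p,\qquad
\mu_1(\Omega^c)\le2M4^q\Tr(\Pi^\perp\rho_n\Pi^\perp)^q\lesssim e^{-nE}.
\end{equation}
Next, with $X=\rho^{\beta/2}\sigma^{(1-\beta)/2}$,
\begin{equation}\label{mgf}
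\sum_\xi\mu_1(\xi)^\alpha\mu_0(\xi)^{1-\alpha}=\sum_{a,b}\|R_bX_nS_a\|_{2z}^{2z}\asymp\|X_n\|_{2z}^{2z}=e^{n\psi(\alpha)}.
\end{equation}
Indeed, each term of the middle sum is at most $\|X_n\|_{2z}^{2z}$. The reverse bound follows from $X_n=\sum_{a,b}R_bX_nS_a$, by (\ref{subadd}) if $2z\le1$ and by the triangle inequality otherwise. In particular, $\psi$ is a limit of convex functions, and hence convex.

The rest is the usual change of measure (cf.\ \cite{HMO08}). Let $\hat E(\alpha)=-\psi(\alpha)-(1-\alpha)\psi'(\alpha)$. This function is continuous and non--increasing on $(0,1)$. It tends to $-\psi(1)<E$ as $\alpha\to1$, because
$(1-\alpha)\psi'(\frac12)\le(1-\alpha)\psi'(\alpha)\le\psi(1)-\psi(\alpha)$ for $\alpha\ge\frac12$.
Take $\alpha$ with $\hat E(\alpha)<E$, and let $0<\eta<E-\hat E(\alpha)$. Let $\nu$ be the probability distribution proportional to $\mu_1^\alpha\mu_0^{1-\alpha}$, and let
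\[
T=\left\{\xi:\ \left|\frac1n\ln\frac{\mu_1(\xi)}{\mu_0(\xi)}-\psi'(\alpha)\right|\le\eta\right\}.
\]
By (\ref{mgf}), the differentiability of $\psi$ and the Chernoff bound, $\nu(T)\to1$. On $T$,
\[
\mu_1\ge\nu\,e^{-n[\hat E(\alpha)+\eta+o(1)]},\qquad
\mu_0\ge\nu\,e^{n[\psi(\alpha)-\alpha\psi'(\alpha)-\eta-o(1)]}.
\]
The first inequality and (\ref{classical}) show that $\nu(T\cap\Omega^c)\to0$. The second then gives, upon letting $\eta\to0$,
\begin{equation}\label{tilt}
\liminf_{n\to\infty}\frac1n\ln\Tr(\Pi\sigma_n\Pi)^p\ge\psi(\alpha)-\alpha\psi'(\alpha)=\frac{\alpha\hat E(\alpha)+\psi(\alpha)}{1-\alpha}.
\end{equation}
Let $\alpha$ decrease to $\alpha_0=\inf\{\alpha:\hat E(\alpha)<E\}<1$. If $\alpha_0>0$, then $\hat E(\alpha)\to E$. If $\alpha_0=0$, then $\hat E(\alpha)$ stays between $-\psi(1)$ and $E$. In both cases, the right--hand side of (\ref{tilt}) tends to $[\alpha_0E+\psi(\alpha_0)]/(1-\alpha_0)\ge f(E)$. This proves Theorem 1. \qed

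The individual divergences can be recovered from the optimal exponent $f$ as cutoff rates, as in the case $z=1$ \cite{MH11}:
\[
\sup_{E>-\psi(1)}\left[f(E)-\frac{\alpha E}{1-\alpha}\right]=-D_{\alpha,z}(\rho^q\|\sigma^p).
\]
The inequality ``$\le$'' holds by the definition of $f$. For ``$\ge$'', apply (\ref{tilt}) to $\Pi_\star$ and let $E$ decrease to $\hat E(\alpha)$. Taking $p=q=z$ and replacing $\rho,\sigma$ by $\rho^{1/z},\sigma^{1/z}$, we obtain $D_{\alpha,z}(\rho\|\sigma)$ for every $0<\alpha<1$ and $z>0$.

\section{Applying Theorem 1 to Joint Detection and Compression}

From now on, $\rho$ and $\sigma$ are states, and $\Pi_\star$ is the projector of Theorem 1 for $q=1$. We combine it with the universal length observable \cite{Hayashi10}, \cite{HM02}
\[
L_U=\sum_\lambda\ln(uN_\lambda)P_\lambda,
\]
restricted to the range of $\Pi_\star$. Before this restriction, $\Tr e^{-L_U}=1$, so Kraft's inequality holds. This code takes the place of the empirical--entropy code in \cite{Merhav13}.

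\begin{theorem}
Assume (\ref{range}).

(a) For every $\theta\ge0$, the optimal exponents of $C_0(\theta)$ and $C_1(\theta)$ among separated schemes are $\es(\theta)$ and $e_1(\theta)$. The scheme $(\Pi_\star,L_U)$ attains both, for all $\theta$ at once.

(b) For $0\le\theta\le2$, these are also the optimal exponents among all schemes.
\end{theorem}

Thus, at a given MD exponent, there is no conflict among the FA probability and the two costs as long as $\theta\le2$. The optimal scheme needs to know neither $\theta$ nor the eigenvalues of $\sigma$. Part (b) rests on the following lemma, whose constants do not depend on the dimension and whose proof does not use the product form of $\rho_n$.

\begin{lemma}
For every scheme with $\epsilon<1$, there is a projector $\Pi$ such that $\Tr\rho_n\Pi^\perp\le2\epsilon$ and
\[
\|\Pi\tau\Pi\|_{1/(1+\theta)}\le2\Tr\calE(\tau)e^{\theta L}\qquad\mbox{for all }\tau\ge0\mbox{ and all }0\le\theta\le2.
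\]
\end{lemma}

{\it Proof.} We begin with a device from \cite{BKN00}. Pad the two Kraus families with zeros to the same size. Unitary changes of the two families multiply the matrix $t_{kl}=\Tr\rho_nB_lA_k$ by arbitrary unitaries on the left and on the right. We may therefore assume that this matrix is diagonal and nonnegative. Put
\[
\phi_k=\frac{t_{kk}}{\sqrt{1-\epsilon}},\qquad K=\sum_k\phi_kB_kA_k.
\]
Then $\sum_k\phi_k^2=1$ and $\Tr\rho_nK=\sqrt{1-\epsilon}$. The operator $K$ is the product of the block row $(\phi_kB_k)_k$ and the block column $(A_k)_k$. Both are contractions, since $\|B_k\|\le1$ and $\sum_kA_k^*A_k\le I$. Hence $K^*K\le I$, while $\Tr\rho_nK^*K\ge1-\epsilon$ by the Cauchy--Schwarz inequality.

Let $\Pi$ be the spectral projector of $K^*K$ for the interval $[\frac12,1]$. Then $\Pi^\perp\le2(I-K^*K)$, which gives the first claim. Also $\Pi\le2K^*K$, so that with $p=1/(1+\theta)$,
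\[
\|\Pi\tau\Pi\|_p=\|\tau^{1/2}\Pi\tau^{1/2}\|_p\le2\|K\tau^{1/2}\|_{2p}^2.
\]
Write $K\tau^{1/2}$ as the product of the row $(\phi_kB_ke^{-\theta L/2})_k$ and the column $(e^{\theta L/2}A_k\tau^{1/2})_k$. By (\ref{holder}),
\[
\|K\tau^{1/2}\|_{2p}^2\le\|W\|_{1/\theta}\Tr\calE(\tau)e^{\theta L},\qquad W=\sum_k\phi_k^2B_ke^{-\theta L}B_k^*.
\]
It remains to show that $\|W\|_{1/\theta}\le1$. For $0\le\theta\le1$, this follows from the triangle inequality and $\|e^{-\theta L}\|_{1/\theta}\le1$. For $1<\theta\le2$, let $\{v_i\}$ be an orthonormal eigenbasis of $L$, with eigenvalues $\ell_i$. By (\ref{subadd}),
\[
\Tr W^{1/\theta}\le\sum_ie^{-\ell_i}\sum_k\left(\phi_k\|B_kv_i\|\right)^{2/\theta}
\le\sum_ie^{-\ell_i}\sum_k\phi_k\|B_kv_i\|\le1.
\]
The middle step uses $2/\theta\ge1$. The last step uses the Cauchy--Schwarz inequality and $\sum_k\|B_kv_i\|^2=1$. This proves Lemma 1. \qed

{\it Proof of Theorem 2.} Apply Theorem 1 with $q=1$ and $p=1/(1+\theta)$. Then $-\psi(1)=E_{\min}$ and $f(E)/p=\es(\theta)$. The scheme $(\Pi_\star,L_U)$ has $\epsilon\le2\Tr\rho_n\Pi_\star^\perp\le e^{-nE}$. By (\ref{SW}),
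\[
C_0(\theta)=\sum_\lambda(uN_\lambda)^\theta\Tr P_\lambda\Pi_\star\sigma_n\Pi_\star\asymp\|\Pi_\star\sigma_n\Pi_\star\|_p,
\]
whose exponent is at most $\es(\theta)$.

As for $C_1$, a block with $\Tr P_\lambda\rho_n\le\delta$ contains no likely triple, so (\ref{rule}) gives $\Pi_\star P_\lambda=0$. In every other block, $\delta^\beta(\Tr P_\lambda\rho_n)^{1-\beta}\le\Tr P_\lambda\rho_n$. For the pair $(\rho,\rho)$ we have $G=\rho$, so the bound on the left--hand side of (\ref{chain}) holds for this pair with $\Tr P_\lambda\rho_n$ in place of $\sigma(a)w$. As in (\ref{blockbound}), the exponent of $N_\lambda^\theta\Tr P_\lambda\rho_n$ is then at most $e_1(\theta)$, uniformly over these blocks. The same therefore holds for $C_1(\theta)$.

Conversely, an admissible separated scheme has $\Tr\rho_n\Pi^\perp\le e^{-nE}$ and, by (\ref{campbell}), $C_0(\theta)\ge\|\Pi\sigma_n\Pi\|_p$ and $C_1(\theta)\ge\|\Pi\rho_n\Pi\|_p$. For an arbitrary admissible scheme and $\theta\le2$, Lemma 1 provides a projector that satisfies these three inequalities up to factors of 2. Theorem 1(b), applied to the pairs $(\rho,\sigma)$ and $(\rho,\rho)$, gives the lower bounds. \qed

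\section{The Range $\theta>2$}

Let $\gamma=\|\rho^0\sigma^0\|$. Note that $\gamma<1$ exactly when the supports of $\rho$ and $\sigma$ intersect only in the zero vector.

\begin{theorem}
Assume (\ref{range}), and let $\theta>2$. Every admissible sequence of schemes satisfies
\begin{equation}\label{above}
\liminf_{n\to\infty}\frac1n\ln C_0(\theta)\ge\max\{\es(2),\ \ej(\theta)\}.
\end{equation}
If $\rho$ and $\sigma$ commute, or if $\gamma<1$, the right--hand side is the optimal exponent of $C_0(\theta)$ among all schemes.
\end{theorem}

For commuting states, $D_{\alpha,z}$ does not depend on $z$, so $\ej=\es$ and separation remains optimal. In particular, taking $\sigma=\rho$ shows that $e_1(\theta)$ is the optimal exponent of $C_1(\theta)$ among all schemes for every $\theta\ge0$.

The two terms of (\ref{above}) have a simple meaning. Suppose that $N$ orthogonal unwanted inputs each pass the projective test with probability $c$. A separated scheme pays about $cN^\theta$ for each. The encoder constructed below pays about $cr^2(N/r)^\theta$, and it may increase $r$ until either $r=N$ or $cr^2=1$. The resulting costs, $cN^2$ and $c^{\theta/2}N^\theta$, correspond to $\es(2)$ and $\ej(\theta)$.

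\medskip
{\it Proof.} Put $\kappa=\theta/[2(1+\theta)]$, and for a projector $\Pi$ let
\[
\Gamma_1(\Pi)=\|\Pi\sigma_n\Pi\|_{1/3},\qquad
\Gamma_2(\Pi)=\left[\Tr\left(\Pi\sigma_n^{2/\theta}\Pi\right)^\kappa\right]^{1+\theta}.
\]
Apply Theorem 1, with $q=1$, to $(\rho,\sigma)$ with $p=1/3$ and to $(\rho,\sigma^{2/\theta})$ with $p=\kappa$. Since $2\kappa/\theta=1/(1+\theta)$, the least exponents of $\Gamma_1$ and $\Gamma_2$ subject to $\Tr\rho_n\Pi^\perp\lesssim e^{-nE}$ are $\es(2)$ and $\ej(\theta)$. The same projector $\Pi_\star$ attains both, because one basis diagonalizes both $\sigma$ and $\sigma^{2/\theta}$.

\medskip
{\it The lower bound.} Let $\Pi$ be given by Lemma 1. Since $L\ge0$, we have $\Gamma_1(\Pi)\le2C_0(2)\le2C_0(\theta)$.

To bound $\Gamma_2$, fix $a$ with $\sigma(a)>0$ and $\Pi S_a\ne0$. Let $x_j$ be the nonzero eigenvalues of $S_a\Pi S_a$, and let $\pi_j\le S_a$ be corresponding mutually orthogonal rank--one eigenprojectors. Put
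\[
Z=\sum_jx_j^\kappa,\qquad y_j=\Tr\calE(\pi_j)e^{\theta L},\qquad\tau=\sum_jx_j^{3\kappa-1}\pi_j.
\]
Then $\sigma(a)\sum_jy_j\le C_0(\theta)$, and $\tau^{1/2}\Pi\tau^{1/2}=\sum_jx_j^{3\kappa}\pi_j$. Since $\Tr\calE(\pi_j)\le1$, H\"older's inequality gives $\Tr\calE(\pi_j)e^{2L}\le y_j^{2/\theta}$. Now use Lemma 1 at the parameter value 2, and then H\"older's inequality again, noting that $3\kappa-1=\kappa(1-2/\theta)$:
\[
Z^3=\|\Pi\tau\Pi\|_{1/3}\le2\sum_jx_j^{3\kappa-1}y_j^{2/\theta}\le2Z^{1-2/\theta}\left[\frac{C_0(\theta)}{\sigma(a)}\right]^{2/\theta}.
\]
Since $2+2/\theta=1/\kappa$, this can be rewritten as
\[
\Tr\left(\sigma(a)^{2/\theta}\,\Pi S_a\Pi\right)^\kappa=\sigma(a)^{1/(1+\theta)}Z\le2^\kappa C_0(\theta)^{1/(1+\theta)}.
\]
Summing over $a$ and using (\ref{subadd}), we obtain $\Gamma_2(\Pi)\lesssim C_0(\theta)$. This proves (\ref{above}). In the commuting case, Theorem 2(a) shows that it is attained.

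\medskip
{\it Attainability for $\gamma<1$.} It suffices to construct admissible schemes with
\begin{equation}\label{goal}
C_0(\theta)\lesssim\max\{\Gamma_1(\Pi_\star),\Gamma_2(\Pi_\star)\}.
\end{equation}
We do so in four steps.

{\it Step 1: an auxiliary entangled pair.} Let $r$ range over the $J=1+\lfloor n\log_2d\rfloor$ powers of two between $1$ and $d^n$. Let $\calJ$ have the orthonormal basis $\{\chi_{r,j}:\ 1\le j\le r\}$, and let $\calJ'$ be a copy of $\calJ$. Define a unit vector $\varphi\in\calJ\otimes\calJ'$ and an isometry $\Phi$ on $\calH^{\otimes n}$ by
\[
\varphi=\sum_r\frac1{\sqrt{Jr}}\sum_{j=1}^r\chi_{r,j}\otimes\chi_{r,j},\qquad\Phi x=x\otimes\varphi.
\]
Like an embezzling state \cite{vDH03}, $\varphi$ spreads its weight over all scales of entanglement. Both of its halves belong to the encoder, so no shared resource is assumed.

For $r\le N_\lambda$, label an orthonormal basis of $\calV_\lambda$ as $\{h_{i,j}\}$, with $i\le\lceil N_\lambda/r\rceil$ and $j\le r$; the last row may be incomplete. Define $\Psi_{\lambda,r}:\calV_\lambda\to\calV_\lambda\otimes\calJ\otimes\calJ'$ by
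\[
\Psi_{\lambda,r}h_{i,j}=\sqrt{Jr}\ \omega_i\otimes\chi_{r,j},\qquad\omega_i=\sum_{j'}h_{i,j'}\otimes\chi_{r,j'}.
\]
The vectors $\omega_i$ are orthogonal and $\|\omega_i\|^2\le r$. Hence
\begin{equation}\label{gadget}
(I\otimes\varphi^*)\Psi_{\lambda,r}=I,\qquad\|\Psi_{\lambda,r}\|\le\sqrt J\,r.
\end{equation}

{\it Step 2: the action on unwanted data.} Let $g=(a,\lambda)$ range over the pairs with $\sigma(a)>0$ and $\Pi_\star S_aP_\lambda\ne0$. There are at most $Mu$ of them. Write $\Pi_\star S_aP_\lambda=X_g\otimes I$ on block $\lambda$, and let $c_g=\|X_g\|^2$. A likely triple $(a,b,\lambda)$ has $\rho(b)>0$, so that
$w(a,b,\lambda)=\|R_bS_aP_\lambda\|_2^2\le uN_\lambda\gamma^{2n}$. By (\ref{rule}),
\[
c_g\le N_\lambda^{-1}\Tr P_\lambda S_a\Pi_\star\le2Mu\gamma^{2n}.
\]
Since $\gamma<1$, for all large $n$ the number
\[
\min\left\{N_\lambda,\ \frac1{Mu\sqrt{Jc_g}}\right\}
\]
is at least $1$ for every $g$. Let $r_g$ be the largest power of two that does not exceed it. Let $Y_g$ equal $X_g\otimes\Psi_{\lambda,r_g}$ on block $\lambda$ and vanish on the other blocks, and put $Y=\sum_gY_g$. Then $Y_g=Y_gS_aP_\lambda$, and by (\ref{gadget}),
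\begin{equation}\label{Y}
\Phi^*Y=\Pi_\star\sigma_n^0,\qquad\|Y\|\le\sum_g\sqrt{Jc_g}\,r_g\le1.
\end{equation}

{\it Step 3: the encoder and its error.} For $x$ in the range of $\Pi_\star$ and $y$ in the support of $\sigma_n$, eq.\ (\ref{Y}) gives $\langle\Phi x,Yy\rangle=\langle x,y\rangle$. Consequently,
\[
\|\Phi x+Yy\|^2=\|x\|^2+2\,{\rm Re}\langle x,y\rangle+\|Yy\|^2\le\|x+y\|^2.
\]
Thus $V(x+y)=\Phi x+Yy$ is a well--defined contraction on the sum of these two subspaces. Extend it by zero on the orthogonal complement, and set
\[
\calC=\calH^{\otimes n}\otimes\calJ,\qquad\calE(X)=\Tr_{\calJ'}VXV^*,\qquad\calD=\Tr_{\calJ}.
\]
Completing $\varphi$ to an orthonormal basis shows that $K=\Phi^*V$ is one of a family of Kraus operators of $\calD\circ\calE$. It is a contraction that fixes the range of $\Pi_\star$ pointwise. Its adjoint then fixes this range too, so $K=\Pi_\star+\Pi_\star^\perp K\Pi_\star^\perp$. It follows that
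\[
{\rm Re}\Tr\rho_nK\ge1-2\Tr\rho_n\Pi_\star^\perp\ge1-\tfrac12e^{-nE},
\]
and therefore $\epsilon\le1-|\Tr\rho_nK|^2\le e^{-nE}$.

{\it Step 4: the lengths and the cost.} The range of $Y_g$ lies in $\calW_g\otimes\calJ'$, where $\calW_g=\calU_\lambda\otimes{\rm span}\{\omega_i\}\subseteq\calC$ has dimension at most $2uN_\lambda/r_g$. List the subspaces $\calW_g$ in order of increasing dimension, orthonormalize their bases in this order, and complete to an orthonormal basis $\{v_i\}$ of $\calC$. Then $\calW_g$ lies in the span of the $v_i$ with $i\le Mu\dim\calW_g$. Let $L$ have eigenvalue $\ln[i(1+\ln\dim\calC)]$ on $v_i$. Kraft's inequality holds, and since $\ln\dim\calC=O(n)$,
\[
\|e^{\theta L/2}Y_g\|_2^2\lesssim\left(\frac{N_\lambda}{r_g}\right)^\theta\|Y_g\|_2^2\lesssim N_\lambda^{1+\theta}c_g\,r_g^{2-\theta}.
\]
By the choice of $r_g$, we have $r_g^{2-\theta}\lesssim\max\{N_\lambda^{2-\theta},c_g^{\theta/2-1}\}$. As $V$ agrees with $Y$ on the support of $\sigma_n$,
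\[
C_0(\theta)=\sum_g\sigma(a)\|e^{\theta L/2}Y_g\|_2^2
\lesssim\max_g\max\left\{\sigma(a)c_gN_\lambda^3,\ \sigma(a)c_g^{\theta/2}N_\lambda^{1+\theta}\right\}.
\]
Finally, for $t>0$, the operator $\Pi_\star\sigma_n^t\Pi_\star\ge\sigma(a)^tX_gX_g^*\otimes I$ has at least $N_\lambda$ eigenvalues that are at least $\sigma(a)^tc_g$. Taking $t=1$ and $t=2/\theta$ bounds the two terms in the braces by $\Gamma_1(\Pi_\star)$ and $\Gamma_2(\Pi_\star)$, respectively. This establishes (\ref{goal}), and with it Theorem 3. \qed

\section{Discussion and Analysis of the Phase Transition}

When $\gamma<1$, Theorems 2 and 3 determine the optimal exponent of $C_0(\theta)$ among all schemes for every $\theta$:
\[
e^*(\theta)=\begin{cases}\es(\theta),&0\le\theta\le2,\\ \max\{\es(2),\ej(\theta)\},&\theta>2.\end{cases}
\]

\begin{corollary}
Assume (\ref{range}), $\gamma<1$ and $\rank(\rho\sigma)\ge2$. Then $e^*(\theta)<\es(\theta)$ for every $\theta>2$, and $e^*$ is not differentiable at $\theta=2$.
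\end{corollary}

The conditions on the states hold for almost every pair with prescribed ranks, provided that both ranks are at least 2 and their sum is at most $d$.

\medskip
{\it Proof.} Changing the variable from $\alpha$ to $\beta$ by means of (\ref{beta}), we have
\begin{equation}\label{hform}
\es(\theta)=\min_{0\le\beta<1}F(\beta,\theta),\qquad
F(\beta,\theta)=\frac{\beta E+\ln\|G(\beta)\|_z}{1-\beta},\qquad\frac1z=1+\theta(1-\beta).
\end{equation}
The minimum exists because the numerator tends to $E-E_{\min}>0$ as $\beta\to1$. The derivative $\partial F/\partial\theta$ is the von Neumann entropy of $G^z/\Tr G^z$, which is positive since $\rank G\ge2$. Hence $\es$ is strictly increasing.

Next, compare the measures $\mu_0$ of Section 3 that correspond to $\es(\theta)$ and $\ej(\theta)$. They are $[\sigma(a)c_\xi]^{1/(1+\theta)}$ and $[\sigma(a)c_\xi^{\theta/2}]^{1/(1+\theta)}$, while $\mu_1$ is the same for both. As $c_\xi\le\gamma^{2n}$, eq.\ (\ref{mgf}) yields
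\[
\ej(\theta)\le\es(\theta)+(\theta-2)\ln\gamma,\qquad\theta>2.
\]
Both terms of the maximum in $e^*(\theta)$ are therefore smaller than $\es(\theta)$.

Let $\beta_*$ attain the minimum in (\ref{hform}) at $\theta=2$, and let $H>0$ be the value of $\partial F/\partial\theta$ at $(\beta_*,2)$. We have $\es(\theta)\le F(\beta_*,\theta)$, with equality at $\theta=2$. Thus
\[
\liminf_{\theta\uparrow2}\frac{e^*(2)-e^*(\theta)}{2-\theta}\ge H>\max\{0,H+\ln\gamma\}\ge\limsup_{\theta\downarrow2}\frac{e^*(\theta)-e^*(2)}{\theta-2},
\]
which proves Corollary 1. \qed

The phase transitions exhibited in \cite{Merhav13} concern the error exponents of a decision rule as functions of its parameters. The present one concerns the optimal cost at a fixed MD exponent, and it has no classical counterpart. Indeed, for commuting states with eigenvalue distributions $P_0$ and $P_1$, Lagrange duality turns (\ref{hform}) into
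\[
\es(\theta)=\max_Q\{\theta H(Q)-D(Q\|P_0):\ D(Q\|P_1)\le E\},
\]
where $H(Q)$ is the Shannon entropy and $D$ is the Kullback--Leibler divergence. This function is convex in $\theta$, so its slope never drops.

\medskip\noindent
{\it Example.} Let each source letter consist of three qubits, and let $\Lambda_{ij}$ project qubits $i$ and $j$ onto $(|00\rangle+|11\rangle)/\sqrt2$. Take
\[
\rho=\frac{I_1}2\otimes\Lambda_{23},\qquad\sigma=\Lambda_{12}\otimes\frac{I_3}2.
\]
The identity underlying teleportation \cite{BBCJPW93}, $\Lambda_{23}\Lambda_{12}\Lambda_{23}=\frac14\Lambda_{23}$, gives $\gamma=\frac12$, $E_{\min}=\ln4$ and $G(\beta)=\rho^0/8$. By (\ref{hform}), for every $E>\ln4$,
\[
\es(\theta)=(\theta-2)\ln2.
\]
This is attained by testing $\Lambda_{23}$ on every letter and storing the $n$ first qubits. An unwanted block passes the test with probability $4^{-n}$, and it then costs $2^{n\theta}$.

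Now consider an encoder that tests nothing. It discards qubit 3 of every letter and stores qubits 1 and 2. It assigns length $\ln2$ to the range of $\Lambda_{12}^{\otimes n}$, and length $(2n+1)\ln2$ to the orthogonal complement. The decoder discards qubit 2 and prepares $\Lambda_{23}$ afresh. The desired source is recovered without error. The unwanted source always receives the short codeword, so $C_0(\theta)=2^\theta$ for all $n$. Together with Theorem 2 and the bound (\ref{above}), this shows that
\[
e^*(\theta)=\min\{(\theta-2)\ln2,\ 0\}.
\]
Above the threshold, then, the best exponent of the FA cost is attained by a scheme that always raises a false alarm. Note that this scheme stores about twice as many qubits of the desired source as the separated one.

\section{Conclusion}

For two known memoryless quantum sources and $E>E_{\min}$, we have found the optimal exponent of the FA compression cost among separated schemes for all $\theta\ge0$, and among all schemes for $\theta\le2$. For commuting states, and for states with trivially intersecting supports, we have found it among all schemes for every $\theta$. In the second class, when $\rank(\rho\sigma)\ge2$, separation is optimal if and only if $\theta\le2$.

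Two questions remain open for $\theta>2$. The first concerns noncommuting states with intersecting supports, which include all noncommuting pairs of full rank. There we know only that the exponent lies between $\max\{\es(2),\ej(\theta)\}$ and $\es(\theta)$. Our construction uses $\gamma<1$ to make room for $r_g\ge1$ in Step 2.

The second concerns the joint behavior of the two costs. The encoder of Theorem 3 stores an auxiliary register along with the desired data, and we make no claim about its cost $C_1$. It would be interesting to find the whole region of achievable pairs of exponents of $C_0$ and $C_1$ above the threshold.

\end{document}
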